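# Non-singular Global Minima of the Complex $l_p$ Norm for Large Gaussian Mixing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real data and $0<p<1$, minimizing the $l_p$ norm under $I$ linear constraints leaves at most $I$ sources active. For complex data, more sources can be active. We ask how many, when the mixing matrix is complex Gaussian, $I$ tends to infinity and the observation is arbitrary. If the number $J$ of sources is subexponential in $I$, then with high probability the relative excess over $I$ is bounded at every global minimum by a quantity asymptotic to $p^2/(8\log(1/p))$ as $p\to0$. A suitable choice of $J$ shows that this is sharp, including the constant. When $(J-I)/J$ tends to a constant $a$, global minima without any zero coefficient appear at a critical exponent asymptotic to $2\sqrt{a\log(1/a)}$ as $a\to0$.

## 1 Introduction

In one time-frequency bin, an underdetermined mixture is a vector $X\in\mathbb C^I$ produced from $J>I$ source coefficients by a mixing matrix $A$. With a generalized Gaussian prior, the sources are estimated by solving

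$$\min_{S\in\mathbb C^J}\ \|S\|_p^p=\sum_{j=1}^J|S_j|^p\quad\text{subject to}\quad AS=X. \tag{1}$$

We call a source *active* if its coefficient is non-zero. Following Vincent [1], we call a minimum *non-singular* if all sources are active.

For real data and $p<1$, the minima have at most $I$ active sources, so they can be found by enumerating sets of $I$ columns [2,3]. For complex data, the same argument only gives $2I$. Indeed, with more active sources, there is a non-zero null vector $(t_jS_j)_j$ with real $t_j$, along which the criterion is locally strictly concave. The bound $I$ does fail for complex data, as observed in [4] for $p=1$.

Vincent studied $p<1$ when $J=I+1$. He obtained non-singular global minima from regular polygons and conjectured that these give the smallest possible exponent. In experiments with random $2\times3$ matrices, he found that non-singular global minima disappear below a critical value of $p$, while some non-singular local minima remain.

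This suggests a question about large random matrices. How many sources can be active at a global minimum, over all observations $X$? Most work on such matrices concerns the recovery of a given sparse signal, for real data with $p\le1$ [5,6] or complex data with $p=1$ [7]. Lower bounds on the support are known for real data with $p>1$ [8]. We know of no published result that locates the answer to our question between $I$ and $2I$. We determine the excess over $I$ up to absolute factors for all $p\in(0,1)$, and with its exact constant as $p\to0$, in the worst case over subexponential $J$.

Section 2 introduces the model and states the results. Section 3 collects deterministic properties of the criterion. Sections 4 and 5 treat the exponents below and above the critical value, and Section 6 concludes.

## 2 Gaussian mixing matrices

We assume that the entries of $A$ are independent copies of a circular complex Gaussian variable $Z$ with $\mathbb E|Z|^2=1$. Only null spaces matter, so the results also hold for independent circular Gaussian columns with a common invertible covariance. "With high probability" means with probability tending to one as $I\to\infty$.

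**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $a_0>0$ with the following property. Fix $a\in(0,a_0)$, put $\Lambda=\log(1/a)$, and let $s=s(I)$ be integers with $(s-I)/s\to a$.*

*(i) Suppose that $J\ge s$ and $\log J=o(I)$. With high probability, for all $X$ and all $0<p\le(2-\varepsilon)\sqrt{a\Lambda}$, every global minimum of (1) has fewer than $s$ active sources.*

*(ii) Suppose that $J=s$. With high probability, there is a vector $S$ with $|S_1|=\dots=|S_J|=1$ which is the unique global minimum of (1) for $X=AS$ and all $p\ge(2+\varepsilon)\sqrt{a\Lambda}$. This vector is a strict local minimum for all $p\ge C\sqrt a$, where $C$ is an absolute constant.*

Let $p_{\rm crit}(A)$ be the infimum of the exponents for which some observation has a non-singular global minimum. When $(J-I)/J\to a<a_0$, the theorem gives, with high probability,

$$(2-\varepsilon)\sqrt{a\log(1/a)}\ \le\ p_{\rm crit}(A)\ \le\ (2+\varepsilon)\sqrt{a\log(1/a)}.$$

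Between $C\sqrt a$ and this value, non-singular local minima exist but none is global. This is the behavior observed in [1] for three sources.

To express the result in terms of $p$, let $\theta(p)$ be the infimum of the numbers $\theta$ with the following property: for every sequence $J>I$ with $\log J=o(I)$, with high probability, all global minima for all observations have at most $(1+\theta)I$ active sources.

**Corollary 1.** *As $p\to0$,*

$$\theta(p)\sim\frac{p^2}{8\log(1/p)}.$$

*On the whole interval $(0,1)$, $\theta(p)$ lies between two positive absolute multiples of $p^2/\log(e/p)$.*

*Proof.* For small $p$, let $a_\pm$ be the small solutions of $p=(2\mp\varepsilon)\sqrt{a_\pm\log(1/a_\pm)}$. Theorem 1 gives $a_-/(1-a_-)\le\theta(p)\le a_+/(1-a_+)$. Since $\log(1/a_\pm)\sim2\log(1/p)$ and $\varepsilon$ is arbitrary, the first claim follows. For $p$ bounded away from zero, part (ii) gives a uniform positive lower bound, and the bound $2I$ gives $\theta(p)\le1$. $\square$

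The polygons of [1] show that part (i) does not hold for all matrices.

*Example 1.* Let $\omega=e^{2i\pi/n}$ and take an $(n-1)\times n$ system whose solutions are $(\omega^j+u)_{j\le n}$, $u\in\mathbb C$. The criterion equals $n$ at $u=0$. At any point with a zero coefficient, it equals $\sum_{j<n}|1-\omega^j|^p$. This is at least $n-1+cp^2n$ for an absolute $c>0$, because $e^x\ge1+x+\max(x,0)^2/2$, the product of the $|1-\omega^j|$ is $n$, and a fixed proportion of them are at least $\sqrt2$. Block-diagonal copies of this system have $a=1/n$ and non-singular global minima as soon as $p\ge C\sqrt a$.

The constant in Theorem 1 can be anticipated as follows. A Gaussian perturbation of variance $\sigma^2$ raises the cost of a coefficient of modulus one by about $p^2\sigma^2/4$. It brings a fraction $a$ of the coefficients close to zero once $e^{-1/\sigma^2}\approx a$. The null space has just enough dimensions to cancel these coefficients, which saves about $a$ per source. Cost and saving balance at $p^2=4a\Lambda$. The proof must show that this move works from every non-singular point, and that at some point no other move does better.

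**Notation.** We fix $\varepsilon$ and put $\eta=\varepsilon/20$ and $k=s-I$. We take $a$ small in terms of $\varepsilon$, and then $s$ large in terms of $a$ and $\varepsilon$, so that in particular $|k/s-a|\le a^2$. The letters $C,c$ denote positive absolute constants. In the proofs, $o(1)$ is a quantity bounded by a function of $a$ and $\varepsilon$ that tends to zero with $a$. Euclidean and operator norms are written $\|\cdot\|$. A matrix $G$ has rows $g_j$, and $G_L$ consists of the rows indexed by $L$. We use Gaussian concentration, norm bounds for Gaussian matrices and Dudley's inequality in their standard forms [9].

## 3 Deterministic properties of the criterion

In this section, $0<p\le1$ and $N$ is a linear subspace of $\mathbb C^s$.

### 3.1 Averages over circles

Let $m(y,h)$ be the mean of $|y+uh|^p$ over the circle $|u|=1$, and put

$$\psi(y)=(1-|y|^p+p^2)\,1_{|y|<1}.$$

**Lemma 1.** *Let $M=\max(|y|,|h|)>0$ and $r=\min(|y|,|h|)/M$. Then*

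$$M^p\Big(1+\frac{p^2}{4}r^2\Big)\le m(y,h)\le M^p\Big(1+\frac{p^2}{4}(r^2+r^4)\Big). \tag{2}$$

*Moreover, for all $y$ and $h$,*

$$m(y,h)\le|y|^p+\psi(y)+p^2|h|^2+|h|^2\,1_{|h|>1}. \tag{3}$$

*Proof.* Parseval's identity for $(1+ru)^{p/2}$ gives $m=M^p\sum_{n\ge0}\binom{p/2}{n}^2r^{2n}$. Since $|\binom{p/2}{n}|\le p/(2n)$ for $n\ge1$, we get (2). Then (3) follows from

$$M^p-|y|^p\le(1-|y|^p)1_{|y|<1}+|h|^21_{|h|>1},\qquad M^pr^2\le|h|^2+1_{|y|<1}.\qquad\square$$

The next lemma is a form of Harnack's inequality. It measures the saving from cancelled coefficients without any estimate on the gradient of the other terms.

**Lemma 2.** *Suppose that $S$ minimizes $\|\cdot\|_p^p$ over $S+N$. Let $y\in S+N$ and $v\in N$ be such that $y+v$ vanishes on a set $K$. Then, for $\lambda\ge2$,*

$$\sum_jm(y_j,\lambda v_j)-\|S\|_p^p\ \ge\ \frac{\lambda-1}{\lambda+1}\sum_{j\in K}|y_j|^p.$$

*Proof.* The functions $f_j(u)=|y_j+u\lambda v_j|^p$ are subharmonic, and $F=\sum_jf_j-\|S\|_p^p$ is non-negative. Let $\mu$ be the Poisson measure of the point $1/\lambda$ on the unit circle. Then $\int f_j\,d\mu\ge f_j(1/\lambda)$ for all $j$. For $j\in K$, we have $f_j(1/\lambda)=0$, while $f_j(u)=|y_j|^p|1-\lambda u|^p\ge|y_j|^p$ on the circle. Hence

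$$\int F\,d\mu\ge F(1/\lambda)+\sum_{j\in K}|y_j|^p\ge\sum_{j\in K}|y_j|^p.$$

We conclude because $F\ge0$ and the density of $\mu$ with respect to the uniform distribution is at most $(\lambda+1)/(\lambda-1)$. $\square$

### 3.2 Cancelling coefficients

**Lemma 3.** *Suppose that $S$ has no zero entry and minimizes $\|\cdot\|_p^p$ over $S+N$. Put $d_j=|S_j|^{p-2}$. If a subspace $E\subset N$ and an index set $B$ satisfy*

$$\sum_{j\in B}d_j|v_j|^2\ge\sum_{j\notin B}d_j|v_j|^2\quad\text{for all }v\in E,$$

*then $\dim E\le2p|B|$.*

*Proof.* Stationarity gives $\sum_jd_j\overline{S_j}v_j=0$ on $N$. Concavity of $x^{p/2}$ gives

$$|S_j+v_j|^p\le|S_j|^p+p\,d_j\operatorname{Re}(\overline{S_j}v_j)+\frac p2d_j|v_j|^2.$$

If $v_i=-S_i$, the $i$-th inequality has slack $(1-p/2)d_i|v_i|^2$. Summing and using minimality, we obtain $d_i|v_i|^2\le p\sum_jd_j|v_j|^2$. By homogeneity, this holds for all $v\in N$.

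Let $(e^{(n)})$ be an orthonormal basis of $E$ for the weights $d_j$. The last bound implies $\sum_nd_i|e^{(n)}_i|^2\le p$ for every $i$. By hypothesis, the sum of these quantities over $i\in B$ is at least $\frac12\dim E$. $\square$

The following lemma is an elementary substitute for restricted invertibility [10].

**Lemma 4.** *Let $E\subset\mathbb C^n$ be a subspace of dimension $d$, let $y\in\mathbb C^n$, and let $0\le r\le d$ be an integer. Some $z\in y+E$ has at least $r$ zero entries and satisfies $\|z\|^2\le\frac{d+1}{d+1-r}\|y\|^2$.*

*Proof.* We select indices one at a time. Suppose that $i<r$ have been selected, and let $z$ be the shortest vector of $y+E$ vanishing on them. Let $P$ be the orthogonal projector onto the vectors of $E$ vanishing on them. Then $Pz=0$ and $\operatorname{tr}P\ge d-i$. Hence some $j$ has $P_{jj}>0$ and $|z_j|^2/P_{jj}\le\|z\|^2/(d-i)$. Subtracting $z_j/P_{jj}$ times the $j$-th column of $P$ cancels this new entry and multiplies $\|z\|^2$ by at most $(d-i+1)/(d-i)$. These factors telescope. $\square$

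## 4 Exponents below the critical value

### 4.1 Regular null spaces

We call an $s\times k$ matrix $G$ *regular* if it has the following three properties, where $\tau_j=\|g_j\|/\sqrt k$.

- **(R1)** $|\tau_j-1|\le a$ for all but at most $a^3s$ indices $j$.
- **(R2)** $\|G\|^2\le Cs$, and $\|G_L\|^2\le C\Lambda k$ whenever $|L|\le k$.
- **(R3)** Whenever $|L|\le k$, at most $k/\Lambda$ of the $|L|$ singular values of $G_L$ are below $\sqrt k/(5\Lambda)$.

To treat all supports at once, we need a failure probability much smaller than $J^{-s}$. We obtain it by discarding a few dimensions.

**Lemma 5.** *A uniformly distributed $k$-dimensional subspace of $\mathbb C^s$ contains the range of a regular matrix with probability at least $1-e^{-c(a)s^2}$, where $c(a)>0$.*

*Proof.* Realize the subspace as the range of a standard complex Gaussian matrix $G$. Let $\mathcal G$ be the set of matrices that satisfy (R2), have $|\tau_j-1|\le a/2$ for all $j$, and satisfy (R3) with the stronger values $k/(2\Lambda)$ and $\sqrt k/(4\Lambda)$.

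We first check that $G\in\mathcal G$ with high probability. The first two conditions follow from Gaussian norm bounds and $\binom sk\le e^{C\Lambda k}$. For the third, interlacing reduces the problem to $|L|=k$. Let $f$ equal one on $[0,1/(4\Lambda)]$, vanish beyond $1/(2\Lambda)$ and be linear in between. The singular values of $G_L/\sqrt k$ have limiting density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ [11]. So the average of $f$ over them has expectation at most $1/(4\Lambda)$ for large $k$. This average is a $(4\Lambda/k)$-Lipschitz function of $G_L$ in the Frobenius norm. It therefore exceeds $1/(2\Lambda)$ with probability at most $e^{-ck^2/\Lambda^4}$, which allows a union bound over $L$.

Put $\beta=a^4$. By Gaussian concentration, with probability at least $1-e^{-c\beta^4s^2}$ we can write $G=G_0+\Delta$ with $G_0\in\mathcal G$ and $\|\Delta\|_F\le\beta^2s$. At most $\beta^2s$ singular values of $\Delta$ exceed $\beta\sqrt s$. Let $\Pi$ be the orthogonal projector that removes the corresponding right singular vectors. Then

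$$G\Pi=G_0\Pi+\Delta\Pi=G_0+\Delta\Pi-G_0(\mathrm{Id}-\Pi).$$

The first expression gives (R2) for $G\Pi$, with a larger absolute constant. The second shows that $G\Pi-G_0$ is a matrix of norm at most $\beta\sqrt s$ plus a matrix of rank at most $\beta^2s$, which gives (R3). It also shows that $\|G\Pi-G_0\|_F\le C\beta s$. Thus at most $C\beta^2s^2/(a^2k)\le a^3s$ rows change by more than $a\sqrt k/2$, which gives (R1). $\square$

### 4.2 Absence of non-singular global minima

**Proposition 1.** *Let $G$ be regular, with range $N$, and let $0<p\le(2-\varepsilon)\sqrt{a\Lambda}$. No vector $S$ without zero entries minimizes $\|\cdot\|_p^p$ over $S+N$.*

*Proof.* Suppose that $S$ does. Let $\mathcal J=\{j:|\tau_j-1|\le a\}$ and put $t_j=|S_j|/\tau_j$ for $j\in\mathcal J$. Minimality is preserved by scaling $S$, so we may assume that

$$\sum_{j\in\mathcal J}e^{-t_j^2}=\rho s,\qquad\rho=a^{1-\eta}. \tag{4}$$

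*Step 1: few coefficients are very small.* We claim that $L_0=\{j:|S_j|\le a^2\}$ has fewer than $2k/\Lambda$ elements. Otherwise, (R3) applied to $\lceil2k/\Lambda\rceil$ of them gives a subspace $W\subset\mathbb C^k$ of dimension at least $k/\Lambda$ on which $\|G_{L_0}w\|^2\ge k\|w\|^2/(25\Lambda^2)$.

The set $B=\{j:|S_j|\le1\}$ has at most $C\rho s$ elements, by (4) and (R1). The weights of Lemma 3 are at least $a^{-2}$ on $L_0$ and at most one outside $B$. So, for $v=Gw$ with $w\in W$,

$$\sum_{j\in B}d_j|v_j|^2\ge\frac{k\|w\|^2}{25a^2\Lambda^2}\ge\|G\|^2\|w\|^2\ge\sum_{j\notin B}d_j|v_j|^2.$$

Lemma 3 gives $k/\Lambda\le Cp\rho s$. This is impossible, since $p\rho\Lambda=o(a)$.

*Step 2: the cost of a random move.* Let $w$ have independent entries distributed as $Z/\sqrt k$, and put $y=S+Gw$. Then $y_j$ is distributed as $S_j+\tau_jZ$.

Every index satisfies $\mathbb E|y_j|^p-|S_j|^p\le\tau_j^p\le2$, by subadditivity and (R2). The indices in $L_0$ or outside $\mathcal J$ therefore contribute $o(k)$ to $\mathbb E\|y\|_p^p-\|S\|_p^p$.

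Each remaining index has $t_j\ge a^2/2$. By (2), it contributes at most $\tau_j^p(\gamma_1(t_j)+\gamma_2(t_j))$, where

$$\gamma_1(t)=\mathbb E[M^p]-t^p,\qquad\gamma_2(t)=\frac{p^2}{4}\mathbb E[M^p(r^2+r^4)],$$

and $M,r$ refer to the pair $(t,Z)$. For $t\ge a^2/2$,

$$\gamma_1(t)=\int_t^\infty px^{p-1}e^{-x^2}dx\le Cp\Lambda e^{-t^2}.$$

By (4), these terms sum to at most $Cp\Lambda\rho s=o(k)$. Next, $M^pr^2\le t^{p-2}|Z|^2$ and $M^pr^4\le t^{p-4}|Z|^4$, so

$$\gamma_2(t)\le\frac{p^2}{4}t^{p-2}(1+2t^{-2}).$$

We also have $\gamma_2(t)\le p^2$ for all $t$, using $M^p\le\max(1,|Z|)$ when $t<1$. By (4), at most $a^\eta s$ indices have $t_j^2<(1-2\eta)\Lambda$, and their terms $\gamma_2$ sum to at most $p^2a^\eta s=o(k)$. Altogether,

$$\mathbb E\|y\|_p^p-\|S\|_p^p\le\frac{(1+o(1))\,p^2s}{4(1-2\eta)\Lambda}+o(k)\le\Big(1-\frac\varepsilon2+o(1)\Big)k. \tag{5}$$

For $j\in\mathcal J$, the density of $y_j$ on the unit disc is at most $Ce^{-\max(t_j-2,0)^2}\le Ce^{-3t_j^2/4}$. Moreover $\psi\le2$ and $\int_{\mathbb C}\psi\le Cp$. Hölder's inequality and (4) give

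$$\mathbb E\sum_j\psi(y_j)\le Cp\rho^{3/4}s+2a^3s=o(k). \tag{6}$$

*Step 3: the move brings $k$ coefficients near zero.* Put $\delta=a^{\eta/2}$ and $L=\{j\in\mathcal J:\delta\le|y_j|/\tau_j\le2\delta\}$. Averaging the Gaussian density at opposite points of this annulus gives

$$\mathbb P(j\in L)\ge3\delta^2e^{-4\delta^2}e^{-t_j^2}.$$

Hence $\mathbb E|L|\ge2k$.

For $i,j\in\mathcal J$, let $\varrho_{ij}=g_ig_j^*/(\|g_i\|\|g_j\|)$. By (R2), $\sum|\varrho_{ij}|^2\le Cs^2/k$. Gebelein's inequality [12] bounds the correlation between a function of $y_i$ and a function of $y_j$ by $|\varrho_{ij}|$. (For circular complex variables, it follows from the Hermite expansion on $\mathbb R^2$ after a rotation.) Therefore $\operatorname{Var}|L|\le\sum|\varrho_{ij}|\le Cs^2/\sqrt k$, and $|L|\ge k$ with probability at least $1-a$ for large $s$.

The random variable

$$Y=\|y\|_p^p-\|S\|_p^p+\sum_j\psi(y_j)$$

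is non-negative by minimality. By (5) and (6), we can thus fix an outcome with $|L|\ge k$ and $Y\le(1-\varepsilon/2+o(1))k$. We shrink $L$ to exactly $k$ elements.

*Step 4: cancellation.* By (R3), there is a subspace $W\subset\mathbb C^k$ of dimension $d\ge k-k/\Lambda$ on which $\|G_Lw'\|\ge\sqrt k\|w'\|/(5\Lambda)$. Apply Lemma 4 to $y_L+G_LW$ with $r=\lceil d-k/\Lambda\rceil$. Since $\|y_L\|\le3\delta\sqrt k$, we obtain $w'$ with $\|w'\|\le C\Lambda^{3/2}\delta$ such that $y+Gw'$ vanishes on a set $K\subset L$ of size at least $(1-2/\Lambda)k$.

Put $h=\Lambda Gw'$. On $K$, we have $|y_j|^p\ge(\delta/2)^p=1-o(1)$. Lemma 2 with $\lambda=\Lambda$ gives

$$\sum_jm(y_j,h_j)-\|S\|_p^p\ge(1-o(1))k. \tag{7}$$

On the other hand, $\Lambda\|w'\|\le a^{\eta/3}$. So (R2) gives $p^2\|h\|^2=o(k)$, and shows that the $k$ largest values of $|h_j|^2$ sum to $o(k)$. In particular, these $k$ values include all those above one. By (3), the left side of (7) is at most $Y+o(k)\le(1-\varepsilon/2+o(1))k$. This contradicts (7). $\square$

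*Proof of Theorem 1 (i).* For each set $T$ of $s$ columns, the null space of the submatrix $A_T$ is a uniform $k$-dimensional subspace of $\mathbb C^s$. By Lemma 5, all these spaces contain the range of a regular matrix, except with probability $J^se^{-c(a)s^2}\to0$. If a global minimum $S$ had at least $s$ active sources, we could choose $T$ among them. Then $S_T$ would minimize the criterion over $S_T+\ker A_T$, contrary to Proposition 1. $\square$

## 5 Exponents above the critical value

We first show that the constant vector $\mathbf 1$ is a global minimum along a random subspace orthogonal to it. We then show that a change of phases puts the null space of $A$ in this position.

### 5.1 Distribution of the entries of a null vector

Let $G$ be a standard complex Gaussian $s\times k$ matrix and let $g_0$ be the average of its rows. The vectors

$$v=Gw-(g_0w)\mathbf 1,\qquad w\in\mathbb C^k,$$

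form a uniform $k$-dimensional subspace $N$ of $\mathbf 1^\perp$. Given $w$, put $\sigma=\|w\|$ and $R=\sqrt{1+\sigma^2}$, and let $V$ be a uniformly chosen entry of $v$. Thus $\mathbb EV=0$. We also put $r_0=e^{-\Lambda^3}$.

We shall use the following fact, which is checked separately for $b\ge1/2$ and $b<1/2$:

$$\text{if }|u|^2+b^2=1,\text{ then }u+bZ\text{ has density at most }C\text{ on }\{|z|\le1/4\}. \tag{8}$$

Part (a) of the next lemma adapts an argument of Schechtman [13]. For real projections, Wasserstein bounds of this type appear in [14].

**Lemma 6.** *With high probability, $G$ is such that for every $w\ne0$:*

*(a) $V$ and $Z$ can be coupled so that $D=V-\sigma Z$ satisfies $\mathbb E|D|^2\le Ca\sigma^2$;*

*(b) at most $(1+2/\Lambda)k$ entries satisfy $|1+v_j|\le r_0R$.*

*Proof.* With high probability, $\|g_0\|\le2\sqrt a$ and $\|G\|\le C\sqrt s$.

(a) Let $F(x)$ be the quadratic Wasserstein distance between the empirical distribution of the entries of $x\in\mathbb C^s$ and the law of $Z$. It is $s^{-1/2}$-Lipschitz and invariant under a global change of phase.

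Take unit vectors $w,w'$. Rotate $w'$ so that $\langle w,w'\rangle\ge0$, which leaves $F(Gw')$ unchanged and does not increase $\|w-w'\|$. Then $w_\pm=(w\pm w')/2$ are orthogonal, so $Gw_+$ and $Gw_-$ are independent. Given $Gw_+$, the difference $F(Gw)-F(Gw')$ is an odd, $2s^{-1/2}$-Lipschitz function of $Gw_-$. It is therefore sub-Gaussian with parameter $C\|w-w'\|/\sqrt s$.

By Dudley's inequality, the oscillation of $F(Gw)$ on the unit sphere is at most $C\sqrt{k/s}$ with high probability. At a fixed unit vector, $F(Gw)\to0$ in probability. Scaling and the bound on $g_0$ give (a).

(b) We have $1+v_j=u+g_jw$ with $u=1-g_0w$, and $\|(u,w)\|\ge R/2$. So it suffices to count the indices with $|u+g_jw|\le2r_0$ for unit vectors $(u,w)$.

Take an $ar_0$-net of the unit sphere of $\mathbb C^{k+1}$ with at most $(3/(ar_0))^{2k+2}$ points, and put $n=\lceil(1+1/\Lambda)k\rceil$. By (8), the probability that some point of the net has $n$ indices with $|u+g_jw|\le3r_0$ is at most

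$$\Big(\frac3{ar_0}\Big)^{2k+2}\binom sn(Cr_0^2)^n\le\exp(-2\Lambda^2k+2\Lambda^3+C\Lambda k),$$

which tends to zero. Passing from a unit vector to the nearest point of the net changes at most $Ca^2s\le k/\Lambda$ of the values $u+g_jw$ by more than $r_0$. $\square$

### 5.2 Global optimality of the constant vector

**Proposition 2.** *Let $p=(2+\varepsilon)\sqrt{a\Lambda}$. On the event of Lemma 6, every non-zero $v\in N$ satisfies*

$$\sum_j|1+v_j|^p>s\qquad\text{and}\qquad\Big|\sum_jv_j^2\Big|\le C\sqrt a\sum_j|v_j|^2. \tag{9}$$

*Proof.* The second inequality follows from Lemma 6 (a), since $\mathbb EZ^2=0$. For the first, we must prove that $\mathbb E|1+V|^p>1$. We use the bound

$$|x^p-x'^p|\le3p\Lambda^3\,\frac{|x-x'|}{\min(x',1)}\qquad(x,x'\ge r_0). \tag{10}$$

If $|x-x'|\le\frac12\min(x',1)$, it follows from the mean value theorem. Otherwise it follows from $|x^p-x'^p|\le p\log(1/r_0)+p|x-x'|$.

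*Large moves: $\sigma^2\ge16/\Lambda$.* Apply (10) to $x=\max(|1+V|/R,r_0)$ and $x'=\max(|1+\sigma Z|/R,r_0)$. By (8), $\mathbb E\min(x',1)^{-2}\le C\Lambda^3$. The Cauchy–Schwarz inequality and Lemma 6 (a) give

$$\mathbb E|x^p-x'^p|\le Cp\Lambda^{9/2}\sqrt a\le C\Lambda^5a.$$

By Lemma 6 (b), removing the truncation in $x$ costs at most $2a$. Together with (2), this yields

$$\mathbb E|1+V|^p\ge H-C\Lambda^5aR^p,\qquad H=\mathbb E\max(1,\sigma|Z|)^p.$$

The event $|Z|\ge1$ shows that $H\ge cR^p$. The event $\sigma|Z|\ge2$ shows that $H\ge1+pa^{1/4}\log2$. Since $pa^{1/4}\ge a^{3/4}$, we get $\mathbb E|1+V|^p\ge H(1-C\Lambda^5a)>1$.

*Small moves: $0<\sigma^2<16/\Lambda$.* Put $\phi(z)=\max(|1+z|,r_0)^p-p\operatorname{Re}z$, and let $\Omega$ be the event that $|V|>1/2$ or $|\sigma Z|>1/2$. On the disc $|z|\le1/2$, we have $|\nabla\phi(z)|\le Cp|z|$. Hence

$$\mathbb E\big[|\phi(V)-\phi(\sigma Z)|\,1_{\Omega^c}\big]\le Cp\,\mathbb E\big[(|V|+\sigma|Z|)|D|\big]\le Cp\sqrt a\,\sigma^2.$$

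In the present range of $\sigma$,

$$\mathbb P(\Omega)\le e^{-1/(16\sigma^2)}+Ca\sigma^2\le Ca^c\sigma^2.$$

Likewise, the density of $1+\sigma Z$ on the disc $|z|\le1/2$ is at most $\sigma^{-2}e^{-1/(4\sigma^2)}\le Ca^c\sigma^2$. With $x'=\max(|1+\sigma Z|,r_0)$, it follows that

$$\mathbb E\big[1_\Omega\min(x',1)^{-2}\big]\le C\Lambda^3a^c\sigma^2.$$

By (10) and the Cauchy–Schwarz inequality, the contribution of $\Omega$ to $\mathbb E|\phi(V)-\phi(\sigma Z)|$ is at most $Cp\Lambda^{9/2}a^{c/2}\sqrt a\,\sigma^2$. Both contributions are $o(p^2\sigma^2)$, because $\sqrt a=o(p)$.

By (2),

$$\mathbb E\phi(\sigma Z)\ge1+\frac{p^2\sigma^2}{4}\mathbb E\big[|Z|^21_{\sigma|Z|\le1}\big]=1+(1-o(1))\frac{p^2\sigma^2}{4}.$$

Since $\mathbb EV=0$ and $p^2/4\ge(1+\varepsilon)a\Lambda$, we conclude that

$$\mathbb E|1+V|^p-1\ge(1+\varepsilon-o(1))\,a\Lambda\sigma^2-\mathbb P(|1+V|<r_0). \tag{11}$$

If $\Lambda\sigma^2\ge1-\varepsilon/4$, the first term is at least $(1+\varepsilon/2-o(1))a$, while the probability is at most $(1+o(1))a$ by Lemma 6 (b).

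If $\Lambda\sigma^2<1-\varepsilon/4$, note that $|1+V|<r_0$ forces $\sigma|Z|\ge1-2\eta$ or $|D|\ge\eta$. As $(1-2\eta)^2\ge1-\varepsilon/4+\eta$,

$$\mathbb P(|1+V|<r_0)\le a\,e^{-\eta/\sigma^2}+Ca\sigma^2/\eta^2=o(a\Lambda\sigma^2).$$

In both cases, the right side of (11) is positive. $\square$

### 5.3 Choice of the phases

For a vector $S$ on the torus $\mathbb T^s=\{S:|S_j|=1\text{ for all }j\}$, write $\overline SN=\{(\overline{S_j}v_j)_j:v\in N\}$. The last ingredient is a second moment argument.

**Lemma 7.** *Let $\mathcal E_s$ be measurable sets of $k$-dimensional subspaces of $\mathbf 1^\perp$ whose uniform measure tends to one. Let $N$ be a uniform $k$-dimensional subspace of $\mathbb C^s$. If $a$ is small enough, then with high probability some $S\in\mathbb T^s$ satisfies $\overline SN\in\mathcal E_s$.*

*Proof.* By inner regularity, we may take $\mathcal E_s$ compact. Let $N$ be the range of the first $k$ columns $U$ of a Haar unitary matrix, and let $\Pi_0$ be the orthogonal projector onto $\mathbf 1^\perp$. For $0<t<1$, consider the compact set

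$$\mathcal K_t=\{S\in\mathbb T^s:\ \|U^*S\|\le t\sqrt s,\ \ \Pi_0(\overline SN)\in\mathcal E_s\}.$$

These sets decrease as $t\downarrow0$, and any point of their intersection has the required property. Let $Q_t$ be the uniform measure of $\mathcal K_t$, and let $b_t$ be the volume of a ball of radius $t$ in $\mathbb C^k$.

For $n=1,2$, a $k\times n$ block $B$ of a Haar unitary matrix of size $s$ has density $c_n\det(\mathrm{Id}-B^*B)^{s-k-n}$ on $\|B\|<1$ [15]. Evaluating at zero one column at a time gives

$$c_1=\frac{(s-1)!}{\pi^k(s-k-1)!},\qquad c_2=c_1^2\,\frac{s-k-1}{s-1}.$$

For fixed $S$, conditionally on $\|U^*S\|\le t\sqrt s$, the space $\Pi_0(\overline SN)$ is uniform, by invariance under the unitary maps fixing $\mathbf 1$. Hence $\mathbb EQ_t/b_t\to c_1\mathbb P(\mathcal E_s)$ as $t\to0$.

For two points $S,S'$ with overlap $q=\langle S,S'\rangle/s$, orthonormalization shows that the density of $(U^*S,U^*S')/\sqrt s$ is at most $c_2(1-|q|^2)^{-k}$. Therefore $\mathbb EQ_t^2\le c_2b_t^2\,\mathbb E(1-|q|^2)^{-k}$, where $q$ is the average of $s$ independent uniform points $\zeta_j$ of the unit circle. The bound $\mathbb P(Q_t>0)\ge(\mathbb EQ_t)^2/\mathbb EQ_t^2$ and compactness give

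$$\mathbb P\Big(\bigcap_t\mathcal K_t\ne\emptyset\Big)\ge\frac{s-1}{s-k-1}\cdot\frac{\mathbb P(\mathcal E_s)^2}{\mathbb E(1-|q|^2)^{-k}}. \tag{12}$$

It remains to prove that $\mathbb E(1-|q|^2)^{-k}\to1/(1-a)$. By the central limit theorem, $\xi=-s\log(1-|q|^2)$ converges in law to an exponential variable of mean one. For small $a$, uniform integrability of $e^{k\xi/s}$ will follow from a bound $\mathbb P(\xi\ge z)\le4e^{-cz}$.

Put $x=e^{-z/s}$. If $x\ge2^{-16}$, then $\xi\ge z$ implies $|q|^2\ge2^{-16}z/s$, and Hoeffding's inequality gives the bound. If $x<2^{-16}$, we use

$$1-|q|^2=\frac1{2s^2}\sum_{i,j}|\zeta_i-\zeta_j|^2.$$

When this is at most $x$, at least half of the points lie within $2\sqrt x$ of one of them. This has probability at most $s\,2^sx^{s/4-1/2}\le x^{s/8}=e^{-z/8}$ for large $s$. Thus the right side of (12) tends to one. $\square$

*Proof of Theorem 1 (ii).* Apply Lemma 7 to $N=\ker A$, with $\mathcal E_s$ the set of subspaces of $\mathbf 1^\perp$ whose non-zero vectors satisfy (9). Its measure tends to one by Proposition 2. We obtain $S\in\mathbb T^s$ such that, for $p=(2+\varepsilon)\sqrt{a\Lambda}$ and every non-zero $v\in\ker A$,

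$$\|S+v\|_p^p=\sum_j|1+\overline{S_j}v_j|^p>s=\|S\|_p^p.$$

By the monotonicity of power means, the same holds for all larger $p$.

Finally, put $z_j=\overline{S_j}v_j$, so that $\sum_jz_j=0$. For every $p>0$,

$$\|S+v\|_p^p=s+\frac{p^2}{4}\sum_j|z_j|^2+\frac{p(p-2)}4\operatorname{Re}\sum_jz_j^2+O(\|v\|^3).$$

By (9), the quadratic part is positive definite when $p\ge C\sqrt a$. $\square$

## 6 Conclusion

We studied the number of active sources at the global minima of the complex $l_p$ criterion for large Gaussian mixing matrices. For every fixed $p\in(0,1)$ and suitable $J$, this number can exceed the number of channels by a positive fraction, so a search over sets of $I$ columns is not exact. For subexponential $J$, the largest such fraction is asymptotic to $p^2/(8\log(1/p))$ as $p\to0$. The logarithm comes from a move that cancels many coefficients at once, and it is invisible to the Hessian at the minimum we construct.

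These results take $I\to\infty$ first. They give no numerical threshold for stereo mixtures and do not address the conjecture of [1] about arbitrary matrices. Our lower bound uses a specially chosen observation and $J$ close to $I$. We have not determined the excess for a typical observation, or for a fixed ratio $J/I>1$ as $p\to0$, where only the upper bound applies.
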